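# The Price of Clean Queries: Sharp Limits on the Score-Based View of Drifting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train one-step generators by driving a kernel mean-shift discrepancy to zero on generated samples. Lai et al. related this loss to a smoothed score mismatch of reverse Fisher type, and suggested that a log-Sobolev inequality would turn it into KL or total variation guarantees. In this paper, we determine how far that reading extends. The scores are smoothed but the samples that query them are clean, and in dimension $D$ this costs a factor $(4/3)^D$. For every dataset of subexponential size, every temperature, and both the Gaussian and the Laplace kernel, we construct a model whose loss is at most $(3/4)^{D-o(D)}$ although it is asymptotically singular to the data, even after smoothing. We prove a matching lower bound over all models near one data point, and hence near any finite dataset at low temperature. For the Gaussian kernel, the worst-case time to learn one point is $(4/3)^{D/2}$ up to polynomial factors, whereas the same field evaluated at noised samples needs polynomial time. Finally, we find how much instance noise is necessary and sufficient to restore a polynomial log-Sobolev guarantee.

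## 1 Introduction

Diffusion models [1] learn the scores of noised data and use them over many sampling steps. Score-difference flow [2] and distribution matching distillation (DMD) [3] move this work into training. They add noise to a generated sample, evaluate the difference between the data and model scores there, and update the generator in that direction.

Drifting models [4] use a kernel mean-shift field instead. Lai et al. [5] showed that this field equals a smoothed score difference for the Gaussian kernel, and approximates one in high dimension for the Laplace kernel. They therefore read the drifting loss as a reverse Fisher divergence, which should penalize spurious model mass. They also suggest, without pursuing it, that a log-Sobolev inequality would convert reverse Fisher bounds into KL or total variation bounds [5, Appendix B.2].

One difference remains, as they note: drifting evaluates the field at the generated sample itself, with no noise added. In this article, we show that this difference has an exponential cost, and we compute its exact rate.

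The obstruction is a *halo*. Let a small fraction of the model sit on a data point, and spread the rest over a sphere around it. A halo sample is closer to the centre than to any halo sample more than $60^\circ$ away. A $60^\circ$ cap has measure about $(3/4)^{D/2}$. At the right radius, the kernel therefore sees almost nothing but the correct fraction of the model, and the drift nearly vanishes. The harder half of our analysis shows that no other arrangement of mass around the point hides better.

The main results are as follows.

> - **Both kernels:** a model can be almost entirely wrong and have loss $(3/4)^{D-o(D)}$. The constant $3/4$ is optimal for each kernel.
> - **Gaussian dynamics:** learning one point takes worst-case time $(4/3)^{D/2}$, up to polynomial factors. With noised queries it takes polynomial time.
> - **Instance noise:** for the Gaussian kernel, a polynomial log-Sobolev guarantee holds exactly when the noise exceeds the temperature by a factor of order at least $(D/\log D)^{1/4}$.

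## 2 Preliminaries

### 2.1 Mean Shift and the Drifting Loss

Throughout, $D\ge5$. The letters $c,C$ denote positive absolute constants unless stated otherwise. We use the kernels

$$k(x,y)=e^{-\rho(|x-y|/\tau)},\qquad \rho(r)=r^a/a,$$

with $a=1$ (Laplace) or $a=2$ (Gaussian). For a probability measure $\pi$, define

$$\pi_k(x)=\int k(x,y)\,d\pi(y),\qquad \mu_\pi(x)=\frac{\int k(x,y)\,y\,d\pi(y)}{\pi_k(x)},\qquad V_\pi(x)=\mu_\pi(x)-x .$$

Let $\pi_\tau$ be the probability density proportional to $\pi_k$, and let $s_\pi=\nabla\log\pi_k$. As in [5], the gradient of the Laplace kernel is set to zero on the diagonal. For data $p$ and model $q$, the drifting field and loss are

$$\Delta_{p,q}=V_p-V_q,\qquad \mathcal L(p,q)=\mathbb E_q|\Delta_{p,q}|^2 .$$

### 2.2 Clean versus Noised Queries

**Two Fisher functionals.** We distinguish

$$\mathcal D(p,q)=\mathbb E_{q}|s_p-s_q|^2,\qquad \mathcal I(p,q)=\mathbb E_{q_\tau}|s_p-s_q|^2 .$$

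The first is the reverse Fisher functional of [5]. For the Gaussian kernel, $\mathcal L=\tau^4\mathcal D$ [5, Theorem 1]. The second is the relative Fisher information of the smoothed laws. A log-Sobolev inequality for $p_\tau$ gives

$$\mathrm{KL}(q_\tau\|p_\tau)\le C_{\rm LS}\,\mathcal I(p,q),$$

with $C_{\rm LS}=1/2$ when $p_\tau$ is standard Gaussian [6].

**Units.** Except in Section 3.4 and its proof, we measure lengths in units of the temperature, so that $\tau=1$. The results hold at every temperature by rescaling. We write $k(r)=e^{-\rho(r)}$, and $\sigma_R$ denotes the uniform law on the centred sphere of radius $R$.

## 3 Separating Drifting Models from Score-Based Models

We first construct the halo and show that it is optimal. We then turn to training dynamics and instance noise. All proofs are in the appendices.

### 3.1 Both Kernels: A Halo Has Exponentially Small Loss

Call $p$ *$(N,b)$-regular* if every closed ball of radius $b$ centred in its support has mass at least $1/N$. The empirical law of any $N$ points is $(N,0)$-regular. Any law whose support has diameter $b$ is $(1,b)$-regular.

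**Theorem 1 (Invisible Halo).** *For either kernel, define $R$ by $R^a=2(D-2)/3$. Let $p$ be $(N,b)$-regular, let $0<\varepsilon\le1/2$, and set*

$$q=\varepsilon p+(1-\varepsilon)\,p*\sigma_R .$$

*Suppose that $\log(N/\varepsilon)=o(D)$ and $b=o(R)$. Then*

$$\boxed{\ \sup_{\operatorname{supp}q}\big(|\Delta_{p,q}|^2+|s_p-s_q|^2\big)\le(3/4)^{D-o(D)},\qquad \mathrm{TV}(q_\tau,p_\tau)=1-\varepsilon-o(1).\ }$$

*With probability tending to one, a sample from $p*\sigma_R$ lies at distance $(1-o(1))R$ from $\operatorname{supp}p$. For $p=\delta_0$ and $\varepsilon=1/2$, the supremum is at most $CD^3(3/4)^D$.*

Taking $\varepsilon=1/D$ puts almost all of the model off the data. The field is exponentially small at every generated sample, including the spurious ones.

A log-Sobolev inequality does not prevent this. Take the Gaussian kernel and $p=\delta_0$, so that $p_\tau$ is standard Gaussian. For fixed $\gamma>0$, any inequality

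$$\mathrm{TV}(q_\tau,p_\tau)\le(A\,\mathcal L)^\gamma$$

valid for all models in the ball of radius $D$ must have $A=\Omega\big(D^{-3}(4/3)^D\big)$. By data processing and Pinsker's inequality, the same holds with KL, or with the unsmoothed laws, on the left.

### 3.2 Sharpness: No Model Hides Better than the Halo

For some targets the loss has exact spurious zeros, such as a point mass at the centre of a symmetric law. Theorem 1 instead applies to every dataset of subexponential size, and at that level of generality its constant is optimal.

**Theorem 2 (Matching Lower Bound).** *Let $q$ be any probability measure on the centred ball of radius $B\ge1$, and let $M=\mathbb E_q|x|^2$. Then*

$$\boxed{\ \mathcal L(\delta_0,q)\ \ge\ c\,\Big(\frac34\Big)^{D}\times\begin{cases}M^3/(D^4B^{12})&\text{for the Gaussian kernel,}\\[2pt] M^{12}/(D^6B^{36})&\text{for the Laplace kernel.}\end{cases}\ }$$

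No symmetry or smoothness of $q$ is assumed. We have not optimized the polynomial factors.

For the Gaussian kernel and $p=\delta_0$, convexity gives $\mathrm{KL}(q_\tau\|p_\tau)\le M/2$. Hence, on the ball of radius $D$,

$$\mathrm{KL}(q_\tau\|p_\tau)\le\big(D^C(4/3)^D\mathcal L\big)^{1/3}.$$

So for this target the proposed conversion is possible, and its price is $(4/3)^D$ up to polynomial factors. The same rate governs every finite dataset at low temperature.

**Corollary 2.1 (Exact Low-Temperature Rate).** *Fix either kernel and the uniform law $p$ on a finite subset of $\mathbb R^D$. Let $\mathcal Q_\tau$ consist of the models supported within distance $D\tau$ of the data whose mean squared distance to the data is at least $\tau^2$. For all sufficiently small $\tau$,*

$$D^{-C}(3/4)^D\le\inf_{q\in\mathcal Q_\tau}\frac{\mathcal L(p,q)}{\tau^2}\le D^{C}(3/4)^D .$$

### 3.3 Gaussian Dynamics: Clean Queries Need Exponential Time

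We now use the Gaussian kernel and compactly supported laws. Let $q_t$ be the law of $X_t$, and let $Z\sim\mathcal N(0,I)$. We compare

$$\text{(clean)}\quad \dot X_t=\Delta_{p,q_t}(X_t),\qquad\qquad \text{(noised)}\quad \dot X_t=\mathbb E_Z\,\Delta_{p,q_t}(X_t+Z).$$

The first is population drifting. The second is the averaged update of score-difference flow, or of DMD at one noise level.

**Theorem 3 (Exponential Separation and Its Exact Rate).** *Let $p$ be supported in a linear subspace of codimension $n\ge5$. Let $M(t)$ be the mean squared distance from $X_t$ to that subspace.*

1. *For every $\varepsilon\in(0,1/2]$, there is an initial law within distance $\sqrt n$ of $\operatorname{supp}p$ for which the clean flow satisfies*
$$M(t)\ge(1-\varepsilon)\,\frac{2n-7}{3}\qquad\text{for all }t\le c\,\varepsilon\, n^{-3/2}(4/3)^{n/2}.$$
2. *If the subspace is $\{0\}$, then from every initial law in the centred ball of radius $B\ge1$ the clean flow satisfies*
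$$M(t)\le CD^2B^6\,(4/3)^{D/2}/t .$$
3. *From every initial law, the noised flow satisfies*
$$M(t)\le (M(0)+n)/(2t).$$

For one data point and initial laws of polynomial radius at least $\sqrt D$, the worst-case time to reach $M\le1$ is therefore $(4/3)^{D/2}$ up to polynomial factors.

The initial law in part 1 contains an exactly correct component. The next example shows that training can create such a component from an open set of initializations.

Let $p=\mathcal N(0,sI)$. Consider the generator $\theta_jZ$, where $j$ is uniform on $\{1,2\}$ and $\theta_j>0$. Its stop-gradient flow, with learning rate $1/D$, is

$$\dot\theta_j=D^{-1}\,\mathbb E\langle Z,\Delta_{p,q}(\theta_jZ)\rangle .$$

**Proposition 1 (Halos Form during Training).** *Write $v_j=\theta_j^2$ and $\lambda=v_2(0)/v_1(0)$. Fix $s>0$ and $v_1(0),v_2(0)$ independently of $D$, with $0<(\lambda-1)\max\{s,v_1(0)\}<1$. There is $c>0$, depending on these values, such that*

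$$(v_1,v_2)=(s,\lambda s)+o(1)\qquad\text{uniformly for }\log D\le t\le e^{cD}.$$

The inner branch learns the data, and the outer branch then stops at the wrong scale.

### 3.4 Instance Noise: A Threshold at $(D/\log D)^{1/4}$

The minimizer results of [5] assume instance noise:

$$p=p^0*\mathcal N(0,\eta^2I),\qquad q=q^0*\mathcal N(0,\eta^2I).$$

We use the Gaussian kernel and now choose units with $\tau^2+\eta^2=1$.

**Theorem 4 (Instance-Noise Threshold).**

1. *Let $p^0=\delta_0$ and $q^0=\frac12\delta_0+\frac12\sigma_{\tau\sqrt D/2}$. Then $\mathcal D(p,q)\le De^{-D\tau^4/8}$. If $D\tau^4\to\infty$, then $\mathrm{TV}(q_\tau,p_\tau)\to1/2$.*
2. *Let $p^0,q^0$ be any laws in a common ball of radius $B$, and let $\tau<\eta$. If $p_\tau$ satisfies a log-Sobolev inequality, then*
$$\mathrm{KL}(q_\tau\|p_\tau)\le2B\,C_{\rm LS}\,(1-\tau^4/\eta^4)^{-D/4}\sqrt{\mathcal D(p,q)} .$$

Thus a general bound of the form $\mathrm{KL}\le\mathrm{poly}(D,B,C_{\rm LS})\,\mathcal D^{\gamma}$, for some fixed $\gamma>0$, holds if and only if $D\tau^4/\eta^4=O(\log D)$. Instance noise comparable to the temperature is not enough.

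## 4 Relationship to Existing Results

**Relationship to field alignment.** Our results are consistent with the theorems of [5], which compare $\Delta_{p,q}$ with $s_p-s_q$. On a halo, both fields are tiny. The halo radius grows with $D$ in units of $\tau$, so the extremal models lie outside the bounded-norm, fixed-temperature regime of their high-dimensional theorem.

The mechanism is already present at a fixed radius $r$. For the Laplace kernel, the weight of the halo relative to its centre, seen from a halo sample, tends to $e^{-(\sqrt2-1)r}$ as $D\to\infty$. This is about $10^{-9}$ at $r=50$.

**Relationship to gradient-flow views.** The distinction between the two query laws is known. Gretton et al. [7] show that the noised velocity, rather than the clean one, is the gradient flow of the smoothed KL. Balasubramanian [8] bounds the difference between the two weightings additively, under Hessian assumptions. To our knowledge, no exponential separation or sharp dimension dependence was previously known.

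**Relationship to other obstructions.** Three kinds of failure have been established.

- Turan and Ovsjanikov [9] and Stéphanovitch and Aamari [10] show slow convergence for high-frequency errors, which smoothing erases. Our error survives smoothing.
- Gretton et al. [7] show that wrong weights on distant modes produce little drift. Our example needs only one mode.
- Lee and Chun [11] prove identifiability when the field vanishes everywhere. They also show that observing it on a bounded region can miss escaping mass. Our field is small on the spurious mass itself.

**Relationship to high-dimensional geometry.** The tendency of a central point to be everyone's nearest neighbour is known as hubness [12]. The $60^\circ$ cap is the one in the Chabauty–Shannon–Wyner bound for kissing numbers; see [13]. Our lower bound combines a rank argument of Welch type [14] with positive-definite averaging on spheres [15].

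## 5 Conclusion

Drifting follows a score difference, but it does not inherit the guarantees of the Fisher information. Clean queries cost $(4/3)^D$ in the loss for both standard kernels, and $(4/3)^{D/2}$ in training time for the Gaussian kernel. Our analysis concerns the population field. It does not cover the two-sided softmax and force normalization used in implementations. The exact exponent at a fixed positive level of instance noise also remains open.

---

# Appendix

## A Proof of the Halo Theorem

### A.1 Auxiliary Tools

Throughout the appendices, $\kappa=(3/4)^{D/2}$.

The angle $\phi$ between a fixed vector and a uniform direction has density $z_D\sin^{D-2}\phi$ on $[0,\pi]$, where $1/2\le z_D\le\sqrt D/2$. Hence, for $0<t<1$,

$$\mathbb P(\phi\le\pi/3)\ge\frac12\int_0^{\pi/3}\sin^{D-2}\phi\cos\phi\,d\phi\ge\frac{\kappa}{2D},\qquad \mathbb P(\phi\le\arcsin t)\le\sqrt D\,t^{D-2}.\tag{1}$$

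**Lemma 1 (Mass Controls Displacement).** *For every $\pi$ and $x$, we have $\pi_k(x)\le k(|V_\pi(x)|)$.*

*Proof.* Draw $y$ from the law $k(x,y)\,d\pi(y)/\pi_k(x)$. By Jensen's inequality,

$$1/\pi_k(x)=\mathbb E\,e^{\rho(|y-x|)}\ge e^{\rho(|V_\pi(x)|)}.\qquad\square$$

**Lemma 2 (Weight of a Halo).** *If $R^a=2(D-2)/3$, then for every $x$,*

$$\int k(x,y)\,d\sigma_R(y)\le3\sqrt D\,\kappa\sqrt{k(|x|)\,k(R)} .$$

*Proof.* Let $r=|x|$, and let $\phi$ be the angle between $x$ and $y$.

For the Laplace kernel, project the vector $(r-R\cos\phi,\,R\sin\phi)$ onto $(1/2,\sqrt3/2)$. This gives

$$|x-y|\ge r/2+R\sin(\phi-\pi/6).$$

For the Gaussian kernel,

$$\tfrac12|x-y|^2=\tfrac14(r^2+R^2)+(r/2-R\cos\phi)^2+R^2(\sin^2\phi-\tfrac34).$$

In both cases $k(x,y)\sin^{D-2}\phi\le\sqrt{k(r)k(R)}\,e^{(D-2)f_a(\phi)}$, where

$$f_1=\log\sin\phi+\tfrac23\big(\tfrac12-\sin(\phi-\tfrac\pi6)\big),\qquad f_2=\log\sin\phi+\tfrac23\big(\tfrac34-\sin^2\phi\big).$$

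We have $f_1''\le-1/3$ and $f_1'(\pi/3)=0$. The function $f_2$ is concave in $\sin^2\phi$ and stationary at $\sin^2\phi=3/4$. So both have maximum $\log(\sqrt3/2)$. Integrating over $\phi$ gives the factor $\pi z_D(3/4)^{(D-2)/2}\le3\sqrt D\,\kappa$. $\square$

### A.2 Proof of Theorem 1

**Step 1: The field is small.** Let $g=p*\sigma_R$ and $\omega=(1-\varepsilon)g_k/q_k$. Then

$$\Delta_{p,q}=\omega\,(V_p-V_g),\qquad s_p-s_q=\omega\,(s_p-s_g).$$

Each $x\in\operatorname{supp}q$ is within distance $R$ of $\operatorname{supp}p$. Regularity gives

$$p_k(x)\ge k(R+b)/N,\qquad g_k(x)\ge k(2R+b)/N.$$

By Lemma 1, $|V_p(x)|$ and $|V_g(x)|$ are $O(D)$. The scores equal these vectors for the Gaussian kernel, and have norm at most $1$ for the Laplace kernel.

Lemma 2 and Jensen's inequality give $g_k\le3\sqrt D\,\kappa\sqrt{k(R)\,p_k}$. Therefore

$$\omega\le\frac{g_k}{\varepsilon p_k}\le\frac{3\sqrt{DN}}{\varepsilon}\,e^{(\rho(R+b)-\rho(R))/2}\,\kappa=\kappa\,e^{o(D)} .$$

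This proves the bound on the supremum. Setting $N=1$, $b=0$ and $\varepsilon=1/2$ gives the bound for $p=\delta_0$.

**Step 2: The halo is far from the data.** Take a maximal set of points $c_i\in\operatorname{supp}p$ with pairwise distances greater than $2b$. There are at most $N$ of them, and they cover the support at radius $2b$.

Let $Y\sim p$, and let $W\neq0$ be independent of $Y$ and rotation invariant. Fix $t<1$. The event $|Y+W-c_i|\le t|W|$ forces the angle between $W$ and $c_i-Y$ to be at most $\arcsin t$. By (1), with probability at least $1-N\sqrt D\,t^{D-2}=1-o(1)$,

$$t|W|-2b\le\operatorname{dist}(Y+W,\operatorname{supp}p)\le|W|.\tag{2}$$

Taking $W\sim\sigma_R$ proves the distance claim.

**Step 3: Smoothing preserves the gap.** Let $Z$ have density proportional to $k(|z|)$. Then $\rho(|Z|)$ is Gamma distributed with shape $D/a$, so $|Z|/D^{1/a}\to1$ in probability.

Let $W\sim\sigma_R$ be independent of $Z$. Then $|Z+W|/D^{1/a}$ tends to $\sqrt{13/9}$ for $a=1$ and to $\sqrt{5/3}$ for $a=2$. Applying (2) to $Z$ and to $Z+W$ shows that distance to the support separates $p_\tau$ from $g_\tau$. Thus

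$$\mathrm{TV}(q_\tau,p_\tau)=(1-\varepsilon)\,\mathrm{TV}(g_\tau,p_\tau)=1-\varepsilon-o(1).\qquad\square$$

## B Proofs of the Matching Lower Bounds

### B.1 Proof Roadmap and the Key Inequality

For $p=\delta_0$, the drift is $-\mu_q$. Where the drift is small, Lemma 1 bounds the normalizer $q_k(x)$ by a constant times $k(x,0)$. It remains to rule out cancellation in the numerator. We use monotonicity to reach a nonnegative quadratic expression, which the following lemma bounds from below for every measure.

**Lemma 3 (Sixty-Degree Inequality).** *Let $\nu$ be a finite positive measure on the centred ball of radius $B\ge1$. Let $\xi$ be a bounded measurable vector field. For either kernel,*

$$\iint\frac{k(x,y)}{k(x,0)}\,\langle\xi(x),y\rangle^2\,d\nu(x)\,d\nu(y)\ \ge\ \frac{\kappa}{11D^2B^2}\Big(\int\langle\xi(x),x\rangle\,d\nu\Big)^2 .$$

*Proof.* Put $h(x)=\langle\xi(x),x\rangle$. Changing the sign of $\xi$ pointwise, we may assume $h\ge0$.

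**Step 1: Rank.** Let $\lambda$ be a finite positive measure on the ball, and let $A=\int yy^\top d\lambda$. Then $\lambda$-almost every $x$ lies in the range of $A$. So $h=\langle A^{1/2}\xi,A^{-1/2}x\rangle$, with the inverse taken on that range. Since $\int|A^{-1/2}x|^2d\lambda=\operatorname{rank}A\le D$, Cauchy–Schwarz gives

$$\iint\langle\xi(x),y\rangle^2\,d\lambda\,d\lambda\ge\frac1D\Big(\int h\,d\lambda\Big)^2.\tag{3}$$

**Step 2: Insert the kernel.** We use the identities

$$e^{-s|x-y|^2}=(4s/\pi)^{D/2}\!\int e^{-2s|x-w|^2}e^{-2s|y-w|^2}dw,$$

$$e^{-r}=\int_0^\infty e^{-sr^2}\chi(ds),\qquad \chi(ds)=(4\pi s^3)^{-1/2}e^{-1/(4s)}ds.\tag{4}$$

They show that both kernels are positive mixtures of products $f(x)f(y)$ with $f\ge0$. Apply (3) to each measure $f\lambda$ and integrate over the mixture:

$$\iint k(x,y)\langle\xi(x),y\rangle^2d\lambda\,d\lambda\ge\frac1D\iint k(x,y)\,h(x)h(y)\,d\lambda\,d\lambda.\tag{5}$$

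**Step 3: Average over rotations.** Split the ball into $J=\lceil B^2\rceil$ shells $S_j$ of width at most $1/B$, with outer radii $r_j$. Take $\lambda=\nu|_{S_j}$.

The double integral on the right of (5) is a convex, rotation-invariant function of the measure $h\lambda$. It therefore does not increase when $h\lambda$ is averaged over rotations. Two points of $S_j$ at angle at most $\pi/3$ are within distance $r_j$. By (1), the double integral is at least

$$\frac{\kappa}{2D}\,k(r_j)\Big(\int_{S_j}h\,d\nu\Big)^2.$$

Also $k(x,0)\le e\,k(r_j)$ on $S_j$, because $\rho'\le B$ on $[0,B]$. So $S_j\times S_j$ contributes at least $\frac{\kappa}{2eD^2}(\int_{S_j}h\,d\nu)^2$ to the left side of the lemma. Sum over $j$, and use Cauchy–Schwarz with $J\le2B^2$ and $4e<11$. $\square$

### B.2 The Gaussian Kernel

The next lemma yields both the loss bound and the convergence rate.

**Lemma 4 (Mean-Shift Covariance).** *Use the Gaussian kernel. Let $Y\sim q$ have support of diameter at most $B$, where $B\ge1$, and let $v=\mathbb E|Y-\mathbb EY|^2$. Then*

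$$\mathcal E(q):=\mathbb E\langle Y-\mathbb EY,\mu_q(Y)\rangle\ \ge\ \frac{\kappa\,v^2}{440\,D^2B^6}.$$

*Proof.* Both sides are invariant under translation of $q$, so assume $\mathbb E\mu_q(Y)=0$. The origin then lies in the convex hull of the support, and hence $|Y|\le B$.

**Step 1: Samples nearly minimize a convex function.** Define

$$F(x)=\int e^{\langle x,y\rangle-|y|^2/2}dq(y),\qquad\psi=\log F.$$

The function $\psi$ is convex and $\nabla\psi=\mu_q$. For every $z$,

$$\psi(z)\ge\mathbb E\big[\psi(Y)+\langle\mu_q(Y),z-Y\rangle\big]=\mathbb E\psi(Y)-\mathcal E .$$

Hence $\psi_*=\inf\psi$ satisfies $\mathbb E[\psi(Y)-\psi_*]\le\mathcal E$. Also $\psi_*\le\psi(0)\le0$.

Let $G=\{\psi\le\psi_*+1\}$ and $\nu=q|_G$, so that $q(G^c)\le\mathcal E$. If $\mathcal E\ge v/(2B^2)$, the lemma follows from $v\le B^2$. Otherwise, let $\beta$ be the barycentre of $\nu$. Then

$$\int\langle x-\beta,x\rangle\,d\nu=\int|x-\beta|^2d\nu\ge v-B^2\mathcal E\ge v/2.\tag{6}$$

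**Step 2: Bound the Jensen gap on both sides.** On $G$ we have $F-e^{\psi_*}\le2(\psi-\psi_*)$. Since $F(\beta)\ge e^{\psi_*}$,

$$\int(F-F(\beta))\,d\nu\le2\mathcal E.$$

Put $t=\langle x-\beta,y\rangle$. Then $\int t\,d\nu(x)=0$ and $|t|\le B^2$. Moreover

$$e^t-1-t\ge e^t\,t^2/(5B^4),$$

because $1-(1+t)e^{-t}$ is at least $t^2/2$ for $t\le0$, and at least $t^2/(2+2t+t^2)$ for $t\ge0$. It follows that

$$2\mathcal E\ge\iint e^{\langle\beta,y\rangle-|y|^2/2}(e^t-1-t)\,d\nu(x)\,dq(y)\ge\frac1{5B^4}\iint\frac{k(x,y)}{k(x,0)}\,t^2\,d\nu\,d\nu .$$

Apply Lemma 3 with $\xi(x)=x-\beta$, and then use (6). $\square$

**Proof of Theorem 2, Gaussian case.** Cauchy–Schwarz gives $\mathcal E\le\sqrt{v\mathcal L}$. Lemma 4, with diameter $2B$, then gives $\mathcal L\ge c\kappa^2v^3/(D^4B^{12})$.

By Lemma 1 and Jensen's inequality, $|V_q(x)|^2\le-2\log q_k(x)\le\mathbb E|x-Y|^2$. Thus

$$\mathbb E|V_q(Y)|^2\le2v.\tag{7}$$

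Since $\mathbb EY=\mathbb E\mu_q(Y)-\mathbb EV_q(Y)$, we get $M=v+|\mathbb EY|^2\le5v+2\mathcal L$. So either $v\ge M/10$, or $\mathcal L\ge M/4\ge M^3/(4B^4)$. The claim follows in both cases. $\square$

### B.3 The Laplace Kernel

Here we have no convex potential. The numerator of $\mu_q$ is still monotone on each centred sphere, so we cut the ball into exponentially thin shells. Shells on which $q$ is spread out are handled by Lemma 3. Shells on which $q$ is concentrated must be light or close to the origin.

**Proof of Theorem 2, Laplace case.** Assume $M>0$, and let $\ell=\mathbb E_q|\mu_q|\le\sqrt{\mathcal L}$. We prove that

$$\ell\ge c\,\kappa M^6/(D^3B^{18}).\tag{8}$$

Since $M\le B^2$, we may assume $\ell\le M/(2B^2)$.

**Step 1: Setup.** Let $G=\{x\ne0:|\mu_q(x)|\le1\}$ and $\nu=q|_G$. Markov's inequality gives $\int|x|^2d\nu\ge M/2$. Put $w(x,y)=e^{|x|-|x-y|}$. By Lemma 1, every $x\in G$ satisfies

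$$\int w(x,y)\,dq(y)\le e,\qquad\Big|\int w(x,y)\,y\,dq(y)\Big|\le e\,|\mu_q(x)|.\tag{9}$$

Set

$$\delta_*=\frac{10^{-3}\sqrt\kappa\,M}{DB^5},\qquad J=\lceil B/\delta_*\rceil,\qquad\delta=B/J\in[\delta_*/2,\delta_*].$$

Let $\nu_j$ be the restriction of $\nu$ to the shell $\{(j-1)\delta<|x|\le j\delta\}$. Write $m_j$ for its mass and $M_j=\int|x|^2d\nu_j$. Shells of mass zero are discarded.

On shell $j$, put $\tilde x=j\delta\,x/|x|$. Let $\beta_j$ and $v_j$ be the mean and total variance of $\tilde x$ under $\nu_j/m_j$. Call the shell *spread* if $v_j\ge1$, and *concentrated* otherwise. One of the two types has $\sum M_j\ge M/4$.

**Step 2: Approximate monotonicity.** Take $x,x'$ in the same shell and $|y|\le B$. Write $w=w(x,y)$, $w'=w(x',y)$ and $t=\langle\tilde x-\tilde x',y\rangle$. We claim that

$$(w-w')\,t\ge(w+w')\Big(\frac{t^2}{12B^2}-12B^2\delta^2\Big).\tag{10}$$

By symmetry, assume $t\ge0$. Since $|\tilde x|=|\tilde x'|$, we have $|\tilde x'-y|^2-|\tilde x-y|^2=2t$. Hence $|\tilde x'-y|-|\tilde x-y|\ge t/(2B)$. The function $\log w$ is $2$-Lipschitz in $x$, so $\log(w/w')\ge t/(2B)-4\delta$.

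Now $\tanh$ is increasing and $1$-Lipschitz, with $\tanh u\ge u/(1+u)$ for $u\ge0$. Using $t\le2B^2$, we obtain

$$\frac{w-w'}{w+w'}=\tanh\Big(\frac12\log\frac w{w'}\Big)\ge\frac t{6B^2}-2\delta .$$

Multiply by $t$ and use $2\delta t\le t^2/(12B^2)+12B^2\delta^2$. This proves (10).

**Step 3: Spread shells.** Suppose that the spread shells have $\sum M_j\ge M/4$. Their total mass is then at least $M/(4B^2)$.

Integrate (10) against $dq(y)$ and $\Pi=\sum_j\nu_j\otimes\nu_j/m_j$. Both marginals of $\Pi$ equal $\nu$. By (9),

$$4eB\ell+24eB^2\delta^2\ge\frac1{6B^2}\iint w\,t^2\,d\Pi\,dq.\tag{11}$$

Let $\xi(x)=\tilde x-\beta_j$ on spread shells, and $\xi=0$ elsewhere. By Jensen's inequality in $x'$, the integral in (11) is at least $\iint w\,\langle\xi(x),y\rangle^2d\nu\,d\nu$. On a spread shell,

$$\int\langle\xi(x),x\rangle\,d\nu_j\ge m_j(v_j-\delta\sqrt{v_j})\ge m_j/2 .$$

Lemma 3 therefore bounds the right side of (11) from below by $\kappa M^2/(4224D^2B^8)$. By the choice of $\delta_*$, the term $24eB^2\delta^2$ is less than half of this. Hence $\ell\ge c\kappa M^2/(D^2B^9)$, which implies (8).

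**Step 4: Concentrated shells.** Suppose instead that the concentrated shells have $\sum M_j\ge M/4$.

On such a shell, two independent samples from $\nu_j/m_j$ have mean distance at most $\sqrt2+2\delta<3$. By (9), $q_k(x)\le e^{1-|x|}$ on $G$. Averaging over the shell and applying Jensen's inequality gives $m_je^{-3}\le e^{1-(j-1)\delta}$. Thus

$$e^{-j\delta}\ge e^{-5}m_j\ge e^{-5}M_j/B^2 .$$

By Cauchy–Schwarz over at most $J=B/\delta$ shells,

$$A:=\int|x|^2e^{-|x|}dq\ge\frac{c}{B^2}\sum_{\text{concentrated}}M_j^2\ge\frac{c\,\delta M^2}{B^3}.\tag{12}$$

Next expand

$$e^{-s|x-y|^2}\langle x,y\rangle=e^{-s|x|^2-s|y|^2}\sum_{i\ge0}\frac{(2s)^i}{i!}\langle x,y\rangle^{i+1}.$$

Each term is a positive semidefinite kernel, so its integral against $q\otimes q$ is nonnegative. Keep only $i=1$, and apply (3) with $\xi(x)=x$ and $\lambda=e^{-s|x|^2}q$. Then integrate over $s$, using $\int2se^{-sr^2}\chi(ds)=e^{-r}/r$, which follows by differentiating (4).

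With $r=\sqrt{|x|^2+|y|^2}\le\min\{2B,|x|+|y|\}$, this gives

$$B\ell\ge\int q_k(x)\langle x,\mu_q(x)\rangle\,dq=\iint k(x,y)\langle x,y\rangle\,dq\,dq\ge\frac1D\iint\frac{e^{-r}}r|x|^2|y|^2dq\,dq\ge\frac{A^2}{2BD}.$$

Combining this with (12) and $\delta\ge\delta_*/2$ proves (8). $\square$

### B.4 Proof of Corollary 2.1

Rescale so that $\tau=1$. As the original temperature tends to zero, the data points $y_1,\dots,y_N$ move apart. Write $q=\sum w_iq_i$, where $q_i$ is a probability measure within distance $D$ of $y_i$. Let $M_i=\mathbb E_{q_i}|x-y_i|^2$ and $\gamma=1/(2ND^2)$.

On the ball around $y_i$, we have $\mu_p\to y_i$. If $w_i\ge\gamma$, then $q_k\ge\gamma k(2D)$ there, so $\mu_q-\mu_{q_i}\to0$ as well. Both limits are uniform in $x$ and $q$, because $(1+r)k(r)\to0$. Hence

$$\mathcal L(p,q)\ge\sum_{w_i\ge\gamma}w_i\,\mathcal L(\delta_{y_i},q_i)-o(1),$$

with equality up to $o(1)$ when all $w_i\ge\gamma$.

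For $q\in\mathcal Q_\tau$ we have $\sum_{w_i\ge\gamma}w_iM_i\ge1/2$. Theorem 2 with $B=D$ and Jensen's inequality give the lower bound.

For the upper bound, take the halo with $\varepsilon=1/2$. It belongs to $\mathcal Q_\tau$ because $2\le R^2\le D^2$. Apply the one-point bound of Theorem 1 to each $q_i$. $\square$

## C Proofs of the Dynamical Results

### C.1 Proof of Theorem 3

Each flow is an ordinary differential equation for a continuous map $X_t:\operatorname{supp}q_0\to\mathbb R^D$. Its right side is locally Lipschitz in the supremum norm. It grows at most linearly, because barycentres lie in convex hulls. So solutions are unique and global.

**Part 1.** Use coordinates $(u,z)$, where $z\in\mathbb R^n$ is normal to the subspace. Consider

$$q=p\otimes\lambda_r,\qquad\lambda_r=\varepsilon\delta_0+(1-\varepsilon)\sigma_r .$$

The Gaussian kernel factorizes, so $\Delta_{p,q}(u,z)=(0,-\mu_{\lambda_r}(z))$. By symmetry, the flow preserves this family and changes only $r$. Comparing the weights of the sphere and its centre gives

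$$|\dot r|\le r\,\Gamma(r)/\varepsilon,\qquad\Gamma(r)=\mathbb E\,e^{r^2(\cos\phi-1/2)}.$$

Start from $r^2=R^2=2(n-2)/3$. Lemma 2 in dimension $n$ gives $\Gamma(R)\le3\sqrt n\,(3/4)^{n/2}$. As long as $|r^2-R^2|\le1$, we have $\Gamma(r)\le e^{3/2}\Gamma(R)$, and therefore

$$\Big|\frac{d}{dt}r^2\Big|\le C\varepsilon^{-1}n^{3/2}(3/4)^{n/2}.$$

So $r^2\ge R^2-1=(2n-7)/3$ for the stated time. Finally, $M=(1-\varepsilon)r^2$.

**Part 2.** The velocity is $-\nabla\psi_t$ with $\psi_t$ convex, so distances between particles do not increase. The diameter therefore stays at most $2B$. The variance satisfies $\dot v=-2\mathcal E(q_t)$. By Lemma 4, it is nonincreasing and

$$v(t)\le CD^2B^6/(\kappa t).$$

The mean satisfies $\frac{d}{dt}\mathbb EX_t=-\mathbb EX_t-\mathbb EV_{q_t}(X_t)$. By (7),

$$|\mathbb EX_t|\le Be^{-t}+\int_0^te^{s-t}\sqrt{2v(s)}\,ds\le3Be^{-t/2}+\sqrt{2v(t/2)} .$$

Since $M=v+|\mathbb EX_t|^2$, the claim follows.

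**Part 3.** Let $\perp$ denote the normal component. Put $U=\mu_{q_t}^\perp(X_t+Z)=\mathbb E[X_t^\perp\mid X_t+Z]$. Since $\mu_p^\perp=0$,

$$\dot M=-2\,\mathbb E\langle X_t^\perp,U\rangle=-2\,\mathbb E|U|^2 .$$

Also $M=\mathbb E\langle U,X_t^\perp+Z^\perp\rangle$, so $M^2\le(M+n)\,\mathbb E|U|^2$. Hence $\dot M\le-2M^2/(M(0)+n)$. Integrating proves the claim. $\square$

### C.2 Proof of Proposition 1

Let $\gamma_j$ be the density of $\mathcal N(0,(1+v_j)I)$, and let $\omega=\gamma_2/(\gamma_1+\gamma_2)$. Then

$$\Delta_{p,q}(x)=\Big(\frac{1-\omega(x)}{1+v_1}+\frac{\omega(x)}{1+v_2}-\frac1{1+s}\Big)x .$$

Choose a compact interval $I_1\subset(0,\infty)$ with $s$ and $v_1(0)$ in its interior, and a compact interval $I_2\subset(1,\infty)$ with $\lambda$ in its interior. By hypothesis, we can arrange that $v_2\le1+v_1$ whenever $v_1\in I_1$ and $v_2/v_1\in I_2$.

In this region $\omega$ increases with $|x|$. So for $j=1,2$,

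$$\mathbb E\,\omega(\theta_jZ)\le\int\omega\,\gamma_1\le\int\sqrt{\gamma_1\gamma_2}=\Big(\frac{2\sqrt{(1+v_1)(1+v_2)}}{2+v_1+v_2}\Big)^{D/2}\le e^{-4cD}.$$

By Cauchy–Schwarz and $\mathbb E|Z|^4\le3D^2$,

$$\frac d{dt}\log\theta_j=\frac1{1+v_1}-\frac1{1+s}+O(e^{-2cD}),\qquad j=1,2.$$

The main term pushes $v_1$ toward $s$, so for large $D$ it cannot leave $I_1$. The main term is the same for both branches, so $\log(v_2/v_1)$ changes by $O(e^{-cD})$ up to time $e^{cD}$. The trajectory therefore stays in the region until that time.

Finally, $v_1$ enters any fixed neighbourhood of $s$ within a time independent of $D$, and then remains in it. $\square$

## D Proof of the Instance-Noise Theorem

Here $p_\tau=p^0*\mathcal N(0,I)$ and $q_\tau=q^0*\mathcal N(0,I)$. By Tweedie's formula, $s_p-s_q$ is the difference of the posterior means under the priors $p^0$ and $q^0$.

**Part 1.** Put $u=\tau^2/4$ and $R^2=uD$. The even moments of one coordinate under $\sigma_R$ are at most those of $\mathcal N(0,u)$. Hence

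$$F(x):=\int e^{\langle x,y\rangle-R^2/2}d\sigma_R(y)\le e^{u(|x|^2-D)/2}.$$

The posterior probability of the sphere is $F/(1+F)$, so $|s_p-s_q|\le RF$. For $|y|\le R$,

$$\mathbb E\,e^{u|y+\eta Z|^2}\le(1-2u\eta^2)^{-D/2}\exp\frac{u^2D}{1-2u\eta^2}.$$

Apply $-\frac12\log(1-2w)\le w+w^2/(1-2w)$ with $w=u\eta^2$. This gives

$$\frac1D\log\mathbb E_qF^2\le-4u^2+u^2\,\frac{1+\eta^4}{1-\tau^2\eta^2/2}\le-2u^2=-\frac{\tau^4}8,$$

where the second inequality uses $\eta^4+\tau^2\eta^2=\eta^2\le1$. Since $R^2\le D$, the bound on $\mathcal D$ follows.

Under $p_\tau$ we have $|x|^2=D+O_{\mathbb P}(\sqrt D)$. Under the smoothed sphere we have $|x|^2=D+\tau^2D/4+O_{\mathbb P}(\sqrt D)$. These laws separate when $D\tau^4\to\infty$, so $\mathrm{TV}(q_\tau,p_\tau)\to1/2$.

**Part 2.** We have $|s_p-s_q|\le2B$. By Cauchy–Schwarz,

$$\mathcal I\le2B\,\Big(\int q_\tau^2/q\Big)^{1/2}\sqrt{\mathcal D}.$$

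The map $(f,g)\mapsto f^2/g$ is jointly convex, and $q_\tau$ and $q$ are Gaussian mixtures with the same mixing law $q^0$. Therefore

$$\int\frac{q_\tau^2}{q}\le\int\frac{\mathcal N(x;0,I)^2}{\mathcal N(x;0,\eta^2I)}\,dx=(1-\tau^4/\eta^4)^{-D/2}.$$

The log-Sobolev inequality completes the proof. $\square$
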